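\documentclass[11pt, letterpaper]{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\algname}[1]{{\small\sf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\abr}[1]{\left\langle #1 \right\rangle}
\newcommand{\Exp}[1]{{\rm E}\left[ #1 \right]}
\newcommand{\ExpCond}[2]{{\rm E}\left[ #1 \,\middle|\, #2 \right]}
\newcommand{\ExpSub}[2]{{\rm E}_{#1}\left[ #2 \right]}
\newcommand{\prox}{{\rm prox}}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Unified Theorem for\\
Stochastic Proximal Point Methods without Contractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

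\begin{document}

\maketitle

\begin{abstract}
Richt\'arik, Sadiev and Demidovich proved one convergence theorem that covers the stochastic proximal point method (\algname{SPPM}) together with its sampling-based and variance-reduced variants, for strongly convex losses that need not be smooth. Their proof rests on a fixed-point identity and on the contractivity of the proximity operator. We prove the same theorem, with the same constants, using neither. The update is written as one vector equation, which is then squared. The cross term on the left is nonnegative, the cross term on the right has mean zero, and the Lyapunov recursion follows by substitution. The argument uses no auxiliary lemma and no cited result. It applies unchanged to a class of nonconvex losses whose proximity operators can be discontinuous.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem of minimizing an expected loss,
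\begin{equation}\label{eq:problem}
\min_{x\in\R^d} \left\{ f(x) := \ExpSub{\xi\sim\cD}{f_\xi(x)} \right\},
\end{equation}
given independent samples from the distribution $\cD$. Taking $\cD$ uniform on $\{1,\dots,n\}$ gives the finite sum $f=\frac1n\sum_{i=1}^n f_i$. We work in the setting of \citet{RSD}, which consists of two assumptions.

\begin{assumption}[Differentiability]\label{ass:diff}
Every loss $f_\xi:\R^d\to\R$ is differentiable.
\end{assumption}

As in that work, it is understood that $\nabla f(x)=\ExpSub{\xi\sim\cD}{\nabla f_\xi(x)}$.

\begin{assumption}[Strong convexity]\label{ass:strong}
There is $\mu>0$ such that, for every $\xi$,
\begin{equation}\label{eq:strong}
f_\xi(x)\ \geq\ f_\xi(y)+\abr{\nabla f_\xi(y),x-y}+\frac{\mu}{2}\sqn{x-y}, \qquad \forall x,y\in\R^d.
\end{equation}
\end{assumption}

Then $f$ has exactly one minimizer $x_\star$, and $\ExpSub{\xi\sim\cD}{\nabla f_\xi(x_\star)}=0$. The gradients are not required to be Lipschitz.

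\section{Analyses of SPPM}\label{sec:earlier}

Given a stepsize $\gamma>0$, the stochastic proximal point method \citep{Bertsekas, AsiDuchi} repeatedly samples $\xi\sim\cD$ and applies the operator
\[
\prox_{\gamma f_\xi}(y) := \arg\min_{x\in\R^d}\left\{ f_\xi(x)+\frac{1}{2\gamma}\sqn{x-y} \right\}.
\]
Variance-reduced versions, such as \algname{Point SAGA} \citep{Defazio} and \algname{SVRP} \citep{KhaledJin}, first shift the argument by a correction vector. \citet[Theorem~1]{RSD} handle all of these methods at once through a parametric assumption on the corrections, in the spirit of the theory of \citet{Gorbunov} for stochastic gradient descent. This is the theorem we reprove. Unified analyses under smoothness and relative smoothness are due to \citet{Traore} and \citet{TraoreOchs}; they do not cover the present setting.

The proof of \citet{RSD} follows the route of \citet{KhaledJin}. It exhibits $x_\star$ as a value of the proximity operator, and then compares two values of that operator:
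\begin{gather}
x_\star=\prox_{\gamma f_\xi}\left(x_\star+\gamma\nabla f_\xi(x_\star)\right), \label{eq:fixed}\\
\norm{\prox_{\gamma f_\xi}(x)-\prox_{\gamma f_\xi}(y)}\leq \frac{1}{1+\gamma\mu}\norm{x-y}. \label{eq:contraction}
\end{gather}
These are Facts~1 and~2 of their paper. The second is derived there by a computation with Bregman divergences and the quoted inequality
\begin{equation}\label{eq:expansive}
\norm{\nabla f_\xi(x)-\nabla f_\xi(y)}\geq\mu\norm{x-y}.
\end{equation}
The two facts give a one-step bound (their Lemma~9), which is substituted twice into a Lyapunov function. Inequality~\eqref{eq:contraction} goes back to \citet{Rockafellar}, and it has a shorter textbook proof from strong monotonicity and the Cauchy--Schwarz inequality. It is also the basic lemma of \citet{SCR}, who analyze four such methods for monotone inclusions.

Closest to our argument is the analysis of \algname{Point SAGA} for $L$-smooth losses by \citet{CondatRichtarik}. They square the optimality condition of the proximal step, and bound the cross term by an inequality for smooth strongly convex functions. This puts the factor $1+\frac{2\gamma\mu L}{L+\mu}$ in front of the squared distance to $x_\star$. As $L\to\infty$ the factor tends to $1+2\gamma\mu$, whereas the unified theorem requires $(1+\gamma\mu)^2$. In the proof of \citet{RSD}, the missing term $\gamma^2\mu^2$ comes from~\eqref{eq:expansive}.

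\section{Contributions}\label{sec:contributions}

$\bullet$ {\bf A proof from one equation.} We prove the theorem of \citet{RSD} in full, without any of \eqref{eq:fixed}, \eqref{eq:contraction} and \eqref{eq:expansive}, and without a substitute for them. The point is to move the linear part of the gradient into the distance term \emph{before} squaring the optimality condition; see~\eqref{eq:key}. The factor $(1+\gamma\mu)^2$ then appears as the square of a coefficient, and strong convexity is needed only for the sign of one inner product.

\smallskip
\noindent$\bullet$ {\bf Contractivity is not used implicitly.} The same proof works for losses for which \eqref{eq:contraction} is false at every stepsize (Theorem~\ref{thm:nonconvex}).

\smallskip
\noindent$\bullet$ {\bf Sharpness and a correction.} The rate cannot be improved for any values of the parameters (Theorem~\ref{thm:tight}). We also repair a conditioning step in the application to \algname{Point SAGA} (Lemma~\ref{lem:saga}).

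\smallskip
The algorithm, the key assumption, the Lyapunov function and the statement of Theorem~\ref{thm:main} belong to \citet{RSD}, who also cancel the noise cross term as we do. Squaring the optimality condition is the device of \citet{CondatRichtarik}. Splitting $\frac\mu2\sqn{\cdot}$ off a strongly convex function is classical; \citet{Defazio}, for example, uses it to evaluate proximity operators. What we add is the combination of these two devices, which makes the auxiliary results unnecessary.

\section{Main result}\label{sec:main}

The method is Algorithm~\ref{alg:main}. Throughout, $x_0$ and $\phi_0$ are deterministic and all maps are measurable.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\gamma>0$, initial point $x_0\in\R^d$, initial control vector $\phi_0\in\R^m$
\FOR{$k=0,1,2,\ldots$}
\STATE Draw $\xi_k\sim\cD$ independently of the past
\STATE Compute a correction $h_k\in\R^d$ from $(x_k,\phi_k,\xi_k)$
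\STATE $x_{k+1}=\prox_{\gamma f_{\xi_k}}(x_k+\gamma h_k)$
\STATE Update the control vector to $\phi_{k+1}$
\ENDFOR
\end{algorithmic}
\caption{\algname{SPPM} with Learned Correction (\algname{SPPM-LC}) of \citet{RSD}}
\label{alg:main}
\end{algorithm}

\subsection{Key assumption}

Steps 4 and 6 are restricted only by the following condition, which is Assumption~7 of \citet{RSD}.

\begin{assumption}[Parametric recursions]\label{ass:sigma}
The corrections are centered:
\begin{equation}\label{eq:centered}
\ExpCond{h_k}{x_k,\phi_k}=0.
\end{equation}
Moreover, for some function $\sigma^2:\R^m\to\R_+$ and some $A_1,B_1,C_1,A_2,B_2,C_2\geq0$ with $B_2<1$, the quantities $\sigma_k^2:=\sigma^2(\phi_k)$ obey, for all $k\geq0$,
\begin{align}
\ExpCond{\sqn{h_k-\nabla f_{\xi_k}(x_\star)}}{x_k,\phi_k} &\leq A_1\sqn{x_k-x_\star}+B_1\sigma_k^2+C_1, \label{eq:cond1}\\
\ExpCond{\sigma_{k+1}^2}{x_{k+1},\phi_k} &\leq A_2\sqn{x_{k+1}-x_\star}+B_2\sigma_k^2+C_2. \label{eq:cond2}
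\end{align}
\end{assumption}

Like the original proof, ours uses \eqref{eq:cond1} and \eqref{eq:cond2} only through their averages
\begin{align}
\Exp{\sqn{h_k-\nabla f_{\xi_k}(x_\star)}} &\leq A_1\Exp{\sqn{x_k-x_\star}}+B_1\Exp{\sigma_k^2}+C_1, \label{eq:avg1}\\
\Exp{\sigma_{k+1}^2} &\leq A_2\Exp{\sqn{x_{k+1}-x_\star}}+B_2\Exp{\sigma_k^2}+C_2. \label{eq:avg2}
\end{align}

\subsection{Main theorem}

For $\gamma,\alpha>0$, put $\Psi_k:=\sqn{x_k-x_\star}+\alpha\sigma_k^2$ and
\begin{equation}\label{eq:constants}
\rho:=\frac{1+\alpha A_2}{(1+\gamma\mu)^2},\qquad
\theta_1:=\rho\,(1+\gamma^2A_1),\qquad
\theta_2:=\frac{\rho\gamma^2B_1}{\alpha}+B_2,\qquad
\zeta:=\rho\gamma^2C_1+\alpha C_2.
\end{equation}

\begin{theorem}[\citealp{RSD}]\label{thm:main}
Suppose that Assumptions~\ref{ass:diff} and~\ref{ass:strong} hold, and that the iterates of Algorithm~\ref{alg:main} satisfy Assumption~\ref{ass:sigma}, or merely \eqref{eq:centered}, \eqref{eq:avg1} and \eqref{eq:avg2}. If $\gamma,\alpha>0$ are such that $\theta:=\max\{\theta_1,\theta_2\}<1$, then
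\begin{equation}\label{eq:main}
\Exp{\Psi_k}\leq\theta^k\Psi_0+\frac{\zeta}{1-\theta}, \qquad \forall k\geq0.
\end{equation}
\end{theorem}

Thus the method converges linearly to a neighborhood of $x_\star$, and to $x_\star$ itself when $C_1=C_2=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound is trivial for $k=0$. Assume it for $k$, and write
\[
u_k:=x_k-x_\star,\qquad
e_k:=h_k-\nabla f_{\xi_k}(x_\star),\qquad
r_k:=\nabla f_{\xi_k}(x_{k+1})-\nabla f_{\xi_k}(x_\star)-\mu u_{k+1}.
\]
The optimality condition of Step~5 is $x_{k+1}+\gamma\nabla f_{\xi_k}(x_{k+1})=x_k+\gamma h_k$, that is,
\begin{equation}\label{eq:key}
\boxed{\ (1+\gamma\mu)\,u_{k+1}+\gamma r_k\ =\ u_k+\gamma e_k.\ }
\end{equation}
Take squared norms of both sides. On the left, $\abr{u_{k+1},r_k}\geq0$: this is the sum of \eqref{eq:strong} at $(x_{k+1},x_\star)$ and at $(x_\star,x_{k+1})$. On the right, $\Exp{\abr{u_k,e_k}}=0$: both vectors are square integrable by the induction hypothesis and \eqref{eq:avg1}, and $\ExpCond{e_k}{x_k,\phi_k}=-\nabla f(x_\star)=0$ by \eqref{eq:centered}. Dropping $\gamma^2\sqn{r_k}$, we get
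\begin{equation}\label{eq:step}
(1+\gamma\mu)^2\,\Exp{\sqn{u_{k+1}}}\leq\Exp{\sqn{u_k}}+\gamma^2\,\Exp{\sqn{e_k}}.
\end{equation}
Therefore
\begin{align*}
\Exp{\Psi_{k+1}}
&\overset{\eqref{eq:avg2}}{\leq} (1+\alpha A_2)\,\Exp{\sqn{u_{k+1}}}+\alpha B_2\Exp{\sigma_k^2}+\alpha C_2\\
&\overset{\eqref{eq:step}}{\leq} \rho\,\Exp{\sqn{u_k}}+\rho\gamma^2\,\Exp{\sqn{e_k}}+\alpha B_2\Exp{\sigma_k^2}+\alpha C_2\\
&\overset{\eqref{eq:avg1}}{\leq} \theta_1\Exp{\sqn{u_k}}+\theta_2\,\alpha\Exp{\sigma_k^2}+\zeta
\ \leq\ \theta\,\Exp{\Psi_k}+\zeta
\ \leq\ \theta^{k+1}\Psi_0+\frac{\zeta}{1-\theta}. \qedhere
\end{align*}
\end{proof}

\section{Overview of the proof and of its scope}\label{sec:overview}

The proof of Theorem~\ref{thm:main} is complete, and it depends on nothing that follows.

\subsection{A brief comparison}

Table~\ref{tab:compare} lists the ingredients of three proofs. The first is the original one. The second is the original with the textbook derivation of \eqref{eq:contraction} inserted, which is the shortest earlier route to the full theorem that we know. Against the first, we remove the longest computation altogether. Against the second, the saving is smaller but of the same kind: there is no second proximal point to construct, and no estimate on the operator to prove. Besides the hypotheses, the only estimates left are $\sqn{r_k}\geq0$ and $\theta_1,\theta_2\leq\theta$.

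\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \citet{RSD} & With textbook \eqref{eq:contraction} & This paper\\
\hline
Optimality condition of the prox & yes & yes & yes\\
Inequality \eqref{eq:strong}, symmetrized & yes & yes & yes\\
Fixed-point identity \eqref{eq:fixed} & yes & yes & no\\
Contractivity \eqref{eq:contraction} & yes & yes & no\\
Extra estimate to reach $(1+\gamma\mu)^2$ & \eqref{eq:expansive} & Cauchy--Schwarz & none\\
Substitutions of the one-step bound & 2 & 2 & 1\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}, apart from Assumption~\ref{ass:sigma}.}
\label{tab:compare}
\end{table}

\subsection{Three by-products}

Equation~\eqref{eq:key} shows where each hypothesis enters. We draw three conclusions, which are proved in Appendix~\ref{apx:special}.

\emph{Nonconvex losses.} Convexity enters only through the sign of $\abr{u_{k+1},r_k}$, which compares a point with $x_\star$. It therefore suffices to assume that sign (Appendix~\ref{apx:nonconvex}).

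\emph{Quadratic losses.} The terms discarded in \eqref{eq:step} vanish when $r_k=0$. This leads to instances on which the rate $\theta$ is attained (Appendix~\ref{apx:tight}).

\emph{Point SAGA.} The conditional inequality \eqref{eq:cond2} can fail for this method with the constants given by \citet[Lemma~8]{RSD}. Its average \eqref{eq:avg2} does hold, so their convergence result for the method stands (Appendix~\ref{apx:saga}).

\section{Further discussion}

Equation~\eqref{eq:key} involves a single iteration, so \eqref{eq:step} also holds with a deterministic stepsize $\gamma_k$ in place of $\gamma$. The argument has two limitations, one for each cross term. Biased corrections leave a cross term on the right, which would have to be estimated. If only $f$ is strongly convex, then the cross term on the left need not be nonnegative, even in expectation, because $x_{k+1}$ depends on $\xi_k$. \citet{Tovmasyan} treat the latter situation for \algname{SPPM} under a similarity assumption, by a different argument.

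\appendix

\section{Special cases}\label{apx:special}

\subsection{Nonconvex losses}\label{apx:nonconvex}

\begin{assumption}[Strong monotonicity at the solution]\label{ass:star}
There are $\mu>0$ and $x_\star\in\R^d$ with $\nabla f(x_\star)=0$ such that, for every $\xi$,
\[
\abr{\nabla f_\xi(x)-\nabla f_\xi(x_\star),x-x_\star}\geq\mu\sqn{x-x_\star}, \qquad \forall x\in\R^d.
\]
\end{assumption}

One-point conditions of this type are well known. In particular, \citet{Brito} prove linear convergence of the deterministic proximal point method under strong star-monotonicity, with subproblems solved only to stationarity.

\begin{theorem}\label{thm:nonconvex}
Theorem~\ref{thm:main} remains true if Assumption~\ref{ass:strong} is replaced by Assumption~\ref{ass:star}, and $x_{k+1}$ is any measurably chosen stationary point of the subproblem in Step~5.
\end{theorem}

Commentary:
\begin{enumerate}
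\item {\bf An example.} Let $d=1$, let $\xi=\pm1$ with equal probabilities, and let
\[
f_\xi(x)=x^2+\sin x-x\cos x+\xi x, \qquad\text{so that}\qquad f_\xi'(x)=(2+\sin x)\,x+\xi.
\]
Assumption~\ref{ass:star} holds with $x_\star=0$ and $\mu=1$. The subproblems are coercive, so they have minimizers.

\item {\bf Contractivity fails in this example.} Fix $\gamma>0$ and $\xi$, and let $P(y)$ be any choice of minimizer in the definition of $\prox_{\gamma f_\xi}(y)$. Stationarity gives
\[
P(y)=\frac{y-\gamma\xi}{1+\gamma\,(2+\sin P(y))},
\]
so $P(y)\to\pm\infty$ as $y\to\pm\infty$. If $P$ were continuous, it would map onto $\R$. But every minimizer $x$ satisfies $1+\gamma f_\xi''(x)\geq0$, while $f_\xi''(x)=2+\sin x+x\cos x$ is unbounded below. Hence $P$ is discontinuous, and \eqref{eq:contraction} fails with any constant.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Stationarity of $x_{k+1}$ is equation~\eqref{eq:key}. Assumption~\ref{ass:star} at $x=x_{k+1}$ is the inequality $\abr{u_{k+1},r_k}\geq0$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
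\end{proof}

\subsection{Quadratic losses}\label{apx:tight}

\citet{SCR} observed that their bound for plain \algname{SPPM} is attained by affine operators with slope $\mu$. The same choice works for the whole framework.

\begin{theorem}\label{thm:tight}
For any $\mu,\gamma,\alpha>0$ and any constants allowed in Assumption~\ref{ass:sigma}, there is an instance of Algorithm~\ref{alg:main} with $d=m=1$ that satisfies Assumptions~\ref{ass:diff}--\ref{ass:sigma} and for which, from every start $(x_0,\phi_0)$,
\[
\Exp{\Psi_{k+1}}=\theta_1\Exp{\sqn{x_k-x_\star}}+\theta_2\,\alpha\Exp{\sigma_k^2}+\zeta, \qquad \forall k\geq0.
\]
In this instance $x_\star=0$ and $\sigma^2(\phi)=\phi^2$.
\end{theorem}

Commentary:
\begin{enumerate}
\item {\bf The rate.} Starting from $(t,0)$ or $(0,t)$ and letting $t\to\infty$, we get $\Exp{\Psi_1}/\Psi_0\to\theta_1$ or $\theta_2$, respectively. So $\theta$ cannot be lowered in \eqref{eq:main}, even at the price of a larger additive constant.
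\item {\bf The neighborhood.} If $\theta_1=\theta_2<1$, then $\Exp{\Psi_k}=\theta^k\Psi_0+(1-\theta^k)\frac{\zeta}{1-\theta}$. In this case the additive constant is sharp as well.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\xi=\pm1$ with equal probabilities, $f_\xi(x)=\frac\mu2x^2$, $\sigma^2(\phi)=\phi^2$, and
\[
h_k=\xi_k\sqrt{A_1x_k^2+B_1\phi_k^2+C_1},\qquad \phi_{k+1}=\sqrt{A_2x_{k+1}^2+B_2\phi_k^2+C_2}.
\]
Then \eqref{eq:centered} holds, and \eqref{eq:cond1} and \eqref{eq:cond2} are equalities. So is \eqref{eq:step}, since $r_k=0$. Hence the first three inequalities in the last display of the proof of Theorem~\ref{thm:main} are equalities.
\end{proof}

\subsection{Point SAGA}\label{apx:saga}

Let $f=\frac1n\sum_{i=1}^nf_i$, and let $\xi_k=i_k$ be uniform on $\{1,\dots,n\}$. The control vector is a table $\phi_k=(w_k^1,\dots,w_k^n)$ of points of $\R^d$, and
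\[
h_k=\nabla f_{i_k}(w_k^{i_k})-\frac1n\sum_{j=1}^n\nabla f_j(w_k^j), \qquad \sigma_k^2=\frac1n\sum_{j=1}^n\sqn{w_k^j-x_\star}.
\]
Step~6 overwrites entry $i_k$ of the table with $x_{k+1}$. \citet[Assumption~6]{RSD} require that, for some $\nu>0$ and all $w^1,\dots,w^n\in\R^d$,
\begin{equation}\label{eq:similarity}
\frac1n\sum_{i=1}^n\Big\|\nabla f_i(w^i)-\frac1n\sum_{j=1}^n\nabla f_j(w^j)-\nabla f_i(x_\star)\Big\|^2\leq\frac{\nu^2}{n}\sum_{i=1}^n\sqn{w^i-x_\star}.
\end{equation}

\begin{lemma}[\algname{Point SAGA}]\label{lem:saga}
Under \eqref{eq:similarity}, conditions \eqref{eq:centered}, \eqref{eq:avg1} and \eqref{eq:avg2} hold with
\[
A_1=0,\quad B_1=\nu^2,\quad C_1=0,\qquad A_2=\frac1n,\quad B_2=1-\frac1n,\quad C_2=0.
\]
Condition \eqref{eq:cond2} need not hold with these constants.
\end{lemma}

\begin{proof}
The index $i_k$ is uniform and independent of $(x_k,\phi_k)$. This gives \eqref{eq:centered}, and it turns \eqref{eq:similarity} into \eqref{eq:cond1}, which implies \eqref{eq:avg1}. Next,
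\[
\sigma_{k+1}^2=\frac1n\sqn{x_{k+1}-x_\star}+\frac1n\sum_{j\neq i_k}\sqn{w_k^j-x_\star}.
\]
Given $\phi_k$, the last term has mean $(1-\frac1n)\sigma_k^2$. Taking expectations proves \eqref{eq:avg2}.

Conditioning also on $x_{k+1}$ can reveal $i_k$. Take $n=2$, $d=1$, $f_1(x)=f_2(x)=\frac12x^2$, $x_0=0$ and $(w_0^1,w_0^2)=(2,0)$. Then \eqref{eq:similarity} holds with $\nu=1$, and $\sigma_0^2=2$. We have $x_1=\frac{\gamma}{1+\gamma}$ if $i_0=1$, and $x_1=-\frac{\gamma}{1+\gamma}$ if $i_0=2$. On the event $\{x_1<0\}$, the left side of \eqref{eq:cond2} at $k=0$ equals $\frac12x_1^2+2$, while the right side equals $\frac12x_1^2+1$.
\end{proof}

\end{document}
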